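\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\MEV}{\mathsf{MEV}}
\newcommand{\CoF}{\mathsf{CoF}}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\Prob}{\mathop{\mathbf{Prob}}}
\newcommand{\R}{\mathbf R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Feudalism for Non-Local Sandwich Attacks\\ on CFMM Networks with Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block builder extracts value by inserting, omitting and reordering transactions. We ask how much the third power adds to the first two on a network of constant function market makers (CFMMs) with swap fees, where one sandwich may have many victims. We assume that pools start at fixed external prices, that gas and block space are free, and that each slippage limit exceeds a fixed multiple of the trade's own fees and price impact. We bound the profit of every attack by a flow linear program in which a pool's capacity is its fee times its depth. For $n$ trades with a common slippage limit, an attacker who cannot reorder recovers an $\Omega(1/\log n)$ fraction of this bound, on every network and in every order, once fees are divided by a constant $K$ that depends on curvature. For constant product pools with a small common limit, the threshold is exactly $K=2$. The worst-case gain from reordering is a factor $\Theta(\log n)$ for each fixed $K>2$, and $n^{\Omega(1)}$ for each fixed $1\le K<2$. With unequal limits it can be polynomial for every fixed $K$. On a single constant product pool it is at most $4(1+\ln\rho)$ with no change of fee, where $\rho$ is the ratio of the largest limit to the smallest.
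\end{abstract}

\section{Introduction}
The builder of a block decides which pending transactions it contains, in what order they run, and which of the builder's own transactions run between them. The resulting profit is called maximal extractable value (MEV)~\cite{DGK}. Its best known form is the sandwich attack on a constant function market maker (CFMM). The attacker moves the price against a user, lets the user trade, and moves the price back.

Many proposed defenses take away the builder's control of the order. Some of them leave the other two powers intact. If transactions must be sorted by priority fee, for instance, the builder can still drop any of them, and can place its own by choosing their priority fees. To judge such a rule, we need to know how much MEV is due to reordering itself.

\paragraph{Prior work on MEV.}
Kulkarni, Diamandis and Chitra~\cite{KDC} introduced the \emph{cost of feudalism} to compare worst-case and average-case sandwiching under reordering. They give an $O(\log n)$ bound for $n$ trades on one CFMM without fees. It assumes that attacks are \emph{local}, meaning that nothing is gained by sandwiching several trades together. They suggest that the bound should extend to non-local attacks, and leave this open. Their ratio is built from the profit made on each victim, which is not defined when victims share a sandwich. We therefore use total profit and compare the best order with a random one, as proposed in~\cite[\S1.3]{ACDK}. Other work designs ordering protocols~\cite{KZGJ}, verifiable sequencing rules~\cite{FP} and batch mechanisms~\cite{LSZ}. Designs that also restrict insertion or omission are outside our scope.

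\paragraph{MEV in CFMMs.}
Without fees, Bartoletti, Chiang and Lluch Lafuente~\cite{BCL} show that an optimal attack on constant product pools drives each victim to its limit separately, so the order is irrelevant. With fees, a lone victim must be large enough to be worth attacking~\cite{ZQT,HW}, and the attacker gains by sharing costs among victims. Attacks on several victims are studied in~\cite{WLL}, and computing the best one is NP-hard~\cite{ZLS}. We know of no earlier estimate of the optimal profit, or of the value of reordering, for multi-hop trades on a network with fees.

\paragraph{Main Results.}
We address two questions.
\begin{itemize}
\item How much can an arbitrary, non-local attack extract from a network of CFMMs?
\item How much of this survives when the order of the users' trades is fixed?
\end{itemize}
Our answers hold in the model of \S\ref{sec:model}. Pools start at external prices, gas and block space are free, and slippage limits exceed a fixed multiple of each trade's own costs (Assumption~\ref{ass}).

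For the first question, give each direction of each pool a capacity equal to its fee times its depth. Let $\Phi$ be the least volume, weighted by slippage limits, that must be removed for the remaining order flow to fit. No attack earns more than $\Phi$.

Profit is revenue minus fees, so the second question has two parameters: a factor on profit and a factor $K$ on fees. For a common slippage limit and $K$ above an explicit constant, Theorem~\ref{thm:main} gives an attack that earns $\Omega(\Phi/\log n)$ in every order. The constant is about $2$ for constant product pools with small limits. In that setting, informally:
\begin{center}
\emph{Fixing the order removes no more MEV, up to a logarithmic factor,\\ than slightly more than doubling the swap fee.}
\end{center}
Theorem~\ref{thm:lower} shows that the logarithm, the factor $2$ and a restriction on the spread of limits are all necessary, even for a random order. Its network examples use long routes. For a single constant product pool, Theorem~\ref{thm:single} gives a bound that is independent of $n$ and needs no change of fee.

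The sampling step in Theorem~\ref{thm:main} and the example in Theorem~\ref{thm:lower}(b) adapt ideas from the unique coverage problem~\cite{DFHS}. Averaging over prices on a logarithmic scale, and the example in Theorem~\ref{thm:lower}(d), are standard in algorithmic pricing~\cite{GHK}.

\section{Sandwich Attacks}
\subsection{Uniswap}
Take a constant product pool with \$10 million of each token and a $0.3\%$ fee. A \$10,000 trade with a $2\%$ limit cannot be attacked profitably. Ten such trades in the same direction can, because the attacker pays only once to move the price and then holds it there. The bounds of this section put the optimal profit between \$680 and \$1,700. So locality already fails in a very ordinary case.

\subsection{Networks of constant function market makers}\label{sec:model}
Tokens have fixed external prices, and we choose units so that every price is $1$. Each pool $e$ is a CFMM for two tokens. It gives two \emph{arcs} $a$ and $\bar a$, one for each direction of trade. Let $g_a(x)$ be the marginal exchange rate along $a$, before fees, after a net input $x$. We assume that $g_a$ is continuous and strictly decreasing, with $g_a(0)=1$ and $g_a(\infty)=0$. For $z\in[0,1)$, put
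\[
X_a(z)=g_a^{-1}(1-z).
\]
The pool is at \emph{level $z$ on side $a$} if its net input along $a$ is $X_a(z)$. All pools start at level $0$.

A fraction $\phi_e>0$ of each input is withheld as a fee and kept outside the reserves, as in Uniswap v3. We write $\gamma_e=1-\phi_e$, and arcs inherit the parameters of their pools.

\paragraph{Slippage limits.}
There are $n$ user trades $(\Delta_i,p_i,\eta_i)$. Trade $i$ tenders $\Delta_i$ and passes it atomically along a route $p_i$, a path of arcs from distinct pools. It is \emph{valid} if its final output is at least $(1-\eta_i)\Delta_i$. The limit $\eta_i$ is thus measured against the initial spot price. Let
\[
\eta=\max_i\eta_i,\qquad \rho=\eta/\min_i\eta_i,\qquad L=\max_i|p_i|.
\]
Pools on no route are deleted. For a vector $m$ indexed by arcs, write $m(p)=\sum_{a\in p}m_a$.

\begin{assumption}[Curvature and liquidity]\label{ass}
We have $\eta\le1/4$, and there are \emph{depths} $D_e>0$ and a constant $\kappa\ge1$ such that, for every arc $a$ and trade $i$,
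\begin{gather}
D_a\le\frac{X_a(z')-X_a(z)}{z'-z}\le\kappa D_a\qquad(0\le z<z'\le2\eta),\label{eq:curv}\\
\sum_{a\in p_i}\left(2\phi_a+\Delta_i/D_a\right)\le\eta_i/2.\label{eq:liq}
\end{gather}
\end{assumption}

This assumption is in force throughout. Condition~\eqref{eq:liq} concerns each trade separately and does not limit the total volume. We set
\[
K_0=\frac{2\kappa}{1-\eta}.
\]
A constant product pool with reserves $(R,R)$ has $X'(z)=\frac R2(1-z)^{-3/2}$. We can then take $D=R/2$ and $\kappa=(1-2\eta)^{-3/2}$. This gives $K_0<2.09$ at $\eta=1\%$, and $K_0\to2$ as $\eta\to0$.

\paragraph{Attacks.}
A \emph{block} is a finite sequence of attacker swaps and valid user trades, with each user trade appearing at most once. The \emph{loss} of a swap or trade is its input minus its output. The attacker has unlimited capital, and its profit is minus the total loss of its swaps. Let $\MEV(\phi)$ be the supremum of the profit over all blocks. For $\pi\in S_n$, let $\MEV_\pi(\phi)$ be the supremum over blocks whose user trades form a subsequence of $\pi$. Then $\MEV=\max_\pi\MEV_\pi$.

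\subsection{Bounds on sandwich attack profitability}
We view each swap as a continuous motion through levels. Dropping subscripts, the loss from crossing an element $dX$ at level $z$ is
\begin{equation}\label{eq:cross}
\frac{\phi+\gamma z}{\gamma}\,dX\quad\text{outward},\qquad\qquad
\frac{\phi-z}{\gamma}\,dX\quad\text{inward}.
\end{equation}
Indeed, an outward crossing tenders $dX/\gamma$ and receives $(1-z)\,dX$. An inward crossing tenders $(1-z)\,dX/\gamma$ and receives $dX$.

The next function measures what it costs the attacker to charge users a margin $m$.

\begin{defn}
For $0\le m<1-\phi_a$, let $w_m(z)$ be the length of $[0,m]\cap[z-\phi_a,\ \phi_a+\gamma_az]$, and let
\[
C_a(m)=\frac1{\gamma_a}\int_0^1w_m(z)\,dX_a(z).
\]
\end{defn}
We have $w_m(z)=\min(\phi+\gamma z,m)-(z-\phi)_+$ for $z\le m+\phi$, and $w_m(z)=0$ for larger $z$.

\begin{lemma}\label{lem:cost}
$C_a$ is increasing, and $\phi_aD_am\le C_a(m)\le2\kappa\phi_aD_am/\gamma_a$ for $m\le\eta$. For a constant product pool, $C_a$ is convex and $C_a(m)\ge(2-m)\phi_aD_a(m-\phi_a)_+$ on its whole domain.
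\end{lemma}
\begin{proof}
By Fubini's theorem, $\gamma C'(y)=X(y+\phi)-X((y-\phi)_+/\gamma)$. The two arguments differ by $y+\phi$ if $y\le\phi$, and by $\phi+\phi(1-y)/\gamma$ otherwise. The difference lies in $[\phi,2\phi]$, and is at least $(2-y)\phi$ when $y\ge\phi$. The bounds follow from~\eqref{eq:curv}, whose lower bound holds at every level for a constant product pool. For such a pool, $C'$ clearly increases on $[0,\phi]$, and for $y>\phi$,
\[
\gamma C''(y)=\tfrac R2\left((1-y-\phi)^{-3/2}-\gamma^{1/2}(1-y)^{-3/2}\right)>0.\qedhere
\]
\end{proof}

We first bound the profit of an arbitrary block in terms of the extreme prices it reaches.

\begin{prop}\label{prop:upper}
In a given block, let $z_a$ be the highest level reached on side $a$, and let $m_a=(z_a-\phi_a)_+$. The attacker's profit is at most
\[
\sum_i\Delta_i\min(\eta_i,m(p_i))-\sum_aC_a(m_a).
\]
Its profit in any one pool is at most the sum of $m_aU_a-C_a(m_a)$ over the pool's two arcs, where $U_a$ is the amount that users tender along $a$.
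\end{prop}
\begin{proof}
To each infinitesimal piece of each swap along an arc $a$, assign a \emph{charge}: the smaller of its loss and $m_a$ times the amount it tenders. Charges never exceed losses. Hence, in each pool,
\[
\text{attacker's profit}\le(\text{users' charges})-(\text{all charges}).
\]

\emph{All charges.} Almost every level $z<z_a$ on side $a$ is crossed outward $j\ge1$ times and inward at most $j$ times. By~\eqref{eq:cross}, an outward crossing is charged $\min(\phi+\gamma z,m_a)\,dX/\gamma$. An inward crossing is charged at least $-(z-\phi)_+\,dX/\gamma$. The total at this level is at least $j\,w_{m_a}(z)\,dX/\gamma$. Since $w\ge0$, the charges on side $a$ sum to at least $C_a(m_a)$. Users' charges along $a$ are at most $m_aU_a$, which proves the second claim.

\emph{Users' charges.} The charge of an included trade $i$ is at most its loss, which is at most $\Delta_i\eta_i$. It remains to bound it by $\Delta_im(p_i)$. This needs an argument, because a favorable hop can leave the user carrying more than $\Delta_i$.

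We show by backward induction that the charge on a suffix $p$ of the route, per unit entering it, is at most $\min(1,m(p))$. Let the first arc $a$ of the suffix return $r$ per unit, and let $B\in[0,1]$ be the bound for the remaining arcs. The charge per unit is at most
\[
\min(1-r,m_a)+rB.
\]
If $r\le1$, this is at most both $m_a+B$ and $1$. If $r>1$, it equals $B+(1-r)(1-B)\le B$.
\end{proof}

\begin{defn}
The \emph{overflow} of the order flow is
\[
\Phi=\min\Big\{\sum_i\eta_i(\Delta_i-x_i)\ :\ 0\le x_i\le\Delta_i,\quad\sum_{i:\,a\in p_i}x_i\le\phi_aD_a\ \text{ for every arc }a\Big\}.
\]
\end{defn}
Linear programming duality gives
\begin{equation}\label{eq:dual}
\Phi=\max_{m\ge0}\ \sum_i\Delta_i\min(\eta_i,m(p_i))-\sum_a\phi_aD_am_a.
\end{equation}
In Proposition~\ref{prop:upper}, replacing $m_a$ by $\min(m_a,\eta)$ leaves the first sum unchanged and does not increase the second. Lemma~\ref{lem:cost} therefore gives
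\begin{equation}\label{eq:flow}
\MEV(\phi)\le\Phi.
\end{equation}
In particular, if the volume routed over each arc is at most $\phi_aD_a$, then no attack is profitable.

\paragraph{Attacks that ignore the order.}
A \emph{plan} is a set $A$ of arcs, no two from the same pool, with margins $h_a\in(0,\eta/2]$. It \emph{catches} trade $i$ if exactly one pool on $p_i$ has an arc in $A$, this arc $a(i)$ belongs to $p_i$, and $h_{a(i)}\le\eta_i/2$.

\begin{prop}\label{prop:plan}
For every plan and every order $\pi$,
\[
\MEV_\pi(\phi)\ge(1-\eta/2)\sum_{i\ \mathrm{caught}}\Delta_ih_{a(i)}-\sum_{a\in A}C_a(h_a).
\]
If $L=1$, the factor $1-\eta/2$ can be omitted.
\end{prop}
\begin{proof}
The attacker opens by moving each $a\in A$ to level $z^0=(h_a-\phi_a)_+/\gamma_a\le h_a$ on side $a$. It includes exactly the caught trades. After each one, it lowers attacked pools to level $h_a+\phi_a$, and other pools to level $\phi_e$, whenever they are above those levels. It closes by lowering each attacked pool to level $\phi_a$ if it is higher.

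\emph{Validity.} When a trade starts, each pool that is not attacked is at level at most $\phi_e$. Its rate after fees is then at most $1$ in both directions. The attacked arc also has rate at most $1$. So the user never carries more than $\Delta_i$. By~\eqref{eq:curv} and~\eqref{eq:cross}, the hop along $a$ loses a fraction at most $2\phi_a+\Delta_i/D_a$, plus $h_a$ if $a=a(i)$. By~\eqref{eq:liq}, the trade is valid and brings at least $(1-\eta/2)\Delta_i$ to $a(i)$. If $L=1$, it brings $\Delta_i$.

\emph{Profit.} By~\eqref{eq:cross}, the attacker's swaps in pools that are not attacked lose nothing. Consider an attacked arc to which users tender $U$. Let $z^1\in[z^0,h+\phi]$ be its level just before closing. Between opening and closing, the attacker undoes a net input of $\gamma U-X(z^1)+X(z^0)$. It does so at levels above $h+\phi$, earning at least $h/\gamma$ per unit. Its profit is thus at least
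\[
hU-\frac1\gamma\left(\int_0^{z^0}(\phi+\gamma z)\,dX+\int_{z^0}^{z^1}h\,dX-\int_0^{z^1}(z-\phi)_+\,dX\right).
\]
The bracket equals $\int_0^{z^1}w_h\,dX\le\gamma C(h)$.
\end{proof}

Assumption~\ref{ass} still holds when all fees are divided by $K\ge1$. By Lemma~\ref{lem:cost} and $\phi_a\le\eta/4$, we obtain
\begin{equation}\label{eq:plan}
\MEV_\pi(\phi/K)\ge(1-\eta/2)\Big(\sum_{i\ \mathrm{caught}}\Delta_ih_{a(i)}-\frac{K_0}K\sum_{a\in A}\phi_aD_ah_a\Big).
\end{equation}

\section{Reordering MEV}
For $K\ge1$, define the \emph{non-local cost of feudalism} by
\[
\CoF_K=\frac{\MEV(\phi)}{\E_{\pi\sim S_n}\MEV_\pi(\phi/K)},
\]
where $0/0$ is read as $1$. Our upper bounds hold for every order, and not only on average.

\subsection{Networks}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $k\ge1$ be an integer, let $0<\eps\le1/2$, and let $K\ge k(1+4\eps)K_0$. Then for every order $\pi$,
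\[
\MEV(\phi)\ \le\ \Phi\ \le\ \frac{16\,k\,\rho^{1/k}}{\eps^2}\,\ln\big(1+2\min(n,L)\big)\ \MEV_\pi(\phi/K).
\]
In particular, if $\rho=O(1)$ and $K/K_0$ is a constant greater than $1$, then $\CoF_K=O(\log n)$.
\end{theorem}
\begin{proof}
The first inequality is~\eqref{eq:flow}. For the second, we round a solution of~\eqref{eq:dual} to a random plan. Write $\ell=\min(n,L)$ and $B=\rho^{1/k}$.

\emph{Step 1: one class of limits.} Choose an optimal $m$ in~\eqref{eq:dual} with at most $n$ nonzero entries. To find one, fix the $n$ values $m(p_i)$ of any optimum and take a basic solution of least cost. Split the trades into $k$ classes, each with limits in an interval $[\eta',B\eta']$ where $\eta'\le\eta$. Assign each class a $1/k$ share of the cost term in~\eqref{eq:dual}. Some class $I$ then has value at least $\Phi/k$. For this class, put $y_a=\min(1,m_a/(B\eta'))$. Then
\[
Q:=\sum_{i\in I}\Delta_i\min(1,y(p_i))-\frac1k\sum_a\phi_aD_ay_a\ \ge\ \frac{\Phi}{kB\eta'}.
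\]

\emph{Step 2: balancing the two directions.} Let $\nu_a=y_a+\eps y_{\bar a}$, and put
\[
\mu_i=\nu(p_i),\qquad W_i=\sum_{a\in p_i}(\nu_a+\nu_{\bar a}).
\]
Since $y$ has at most $n$ nonzero entries, each at most $1$, we have $W_i\le3\ell$. Also $\mu_i\ge y(p_i)$ and $\mu_i\ge\eps W_i/2$.

\emph{Step 3: sampling.} Given $t>0$, put an independent Poisson number of marks, with mean $t\nu_a$, on each arc. Attack every arc that has exactly one mark and whose reverse has none, with margin $\eta'/2$. A trade $i\in I$ is caught if its pools carry exactly one mark and that mark lies on $p_i$. This has probability $t\mu_ie^{-tW_i}$. An arc is attacked with probability at most $t\nu_a$, and $(1+\eps)K_0/K\le(1-\eps)/k$. So the expectation of the large bracket in~\eqref{eq:plan} is at least $\frac{\eta'}2\,t\,\Psi(t)$, where
\[
\Psi(t)=\sum_{i\in I}\Delta_i\mu_ie^{-tW_i}-\frac{1-\eps}k\sum_a\phi_aD_ay_a.
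\]

\emph{Step 4: choosing $t$.} Let $t_0=\eps/(8\ell)$ and $\tau=\eps^2/2$. If $\tau W_i\le\eps$, then
\[
\int_0^\tau\mu_ie^{-tW_i}\,dt\ge(1-\eps/2)\tau\mu_i.
\]
Otherwise this integral is at least $(\mu_i/W_i)(1-e^{-\eps})\ge(1-\eps/2)\tau$. Shifting the interval by $t_0$ multiplies the integral by $e^{-t_0W_i}\ge1-\eps/2$. Hence
\[
\int_{t_0}^{t_0+\tau}\Psi(t)\,dt\ge(1-\eps)\tau Q\ge\eps^2Q/4.
\]
Draw $t$ from this interval with density proportional to $1/t$. The normalizing constant is $\ln(1+\tau/t_0)\le\ln(1+2\ell)$. Taking expectations in~\eqref{eq:plan} gives
\[
\MEV_\pi(\phi/K)\ge\frac12\cdot\frac{\eta'}2\cdot\frac{\eps^2Q}{4\ln(1+2\ell)}\ge\frac{\eps^2\,\Phi}{16kB\ln(1+2\ell)}.\qedhere
\]
\end{proof}

The plan is found by linear programming and sampling. It depends on the set of trades but not on their order, which may be revealed one trade at a time.

\subsection{A single pool}
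\begin{theorem}\label{thm:single}
For a single constant product pool satisfying Assumption~\ref{ass}, and every order $\pi$,
\[
\MEV(\phi)\le4(1+\ln\rho)\,\MEV_\pi(\phi).
\]
\end{theorem}
\begin{proof}
The bound of Proposition~\ref{prop:upper}, with margins truncated at $\eta$, is a sum over the two arcs. If $\MEV(\phi)>0$, then for one arc and some $m\in(0,\eta]$,
\[
\tfrac12\MEV(\phi)\le\int_0^m\Psi(t)\,dt,\qquad\Psi(t)=\sum_{i:\ \eta_i\ge t}\Delta_i-\frac{C(m)}m,
\]
where the sum is over trades along that arc. For $t\le m$, Proposition~\ref{prop:plan} with margin $t/2$ and the convexity of $C$ give $t\Psi(t)\le2\MEV_\pi(\phi)$. Since $\Psi$ is constant for $t\le\min_i\eta_i$, the integral is at most $2(1+\ln\rho)\MEV_\pi(\phi)$.
\end{proof}

\subsection{Lower bounds}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. In each case below, for all sufficiently large $n$ of the form $2^{20J}$, there is an instance with $n$ trades on constant product pools. It satisfies Assumption~\ref{ass}, and $\eta$ can be taken arbitrarily small.
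\begin{enumerate}
\item[(a)] For fixed $K\in[1,2)$: all sizes are equal, $\rho=1$, and $\CoF_K\ge c(2-K)^2n^c$.
\item[(b)] For $1\le K\le n^{1/10}$: all sizes are equal, $\rho=1$, and $\CoF_K\ge c\log n$.
\item[(c)] For $1\le K\le n^{1/10}$: $\rho\le n$ and $\CoF_K\ge c\,n^{c/K}$.
\item[(d)] For $1\le K\le n^{1/10}$: there is one pool, $\rho\le n$, and $\CoF_K\ge c\log n$.
\end{enumerate}
\end{theorem}

Fix $K>2$ and take $\eta$ small enough that $K_0<K$. Theorem~\ref{thm:main} and part (b) show that the worst value of $\CoF_K$, over constant product networks with a common limit, is $\Theta(\log n)$. By part (a) it is at least polynomial for $K<2$. In particular, at unchanged fees the total-profit ratio has no logarithmic bound on networks. Part (c) shows that the exponent of $\rho$ in Theorem~\ref{thm:main} must be of order $1/K$. Part (d) shows that Theorem~\ref{thm:single} is tight up to a constant.

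The factor $2$ has a simple source. A builder who can sort the users so that they move the price themselves pays a fee only to move it back. In a well mixed order, the builder must move the price in both directions and pays twice. To prove (a), we need an order flow that can be sorted in this way on many pools at once, although omitting trades can unbalance only a few of them. We build it from the discrete Hilbert transform. The proofs are in Appendices~\ref{app:tools}--\ref{app:two}.

\section{Conclusion and Future Work}
Under Assumption~\ref{ass} and with comparable slippage limits, one linear program determines sandwich MEV up to a constant factor in fees and a logarithmic factor in profit. This holds whether or not the builder can reorder. An ordering rule that aims to do much better must therefore also restrict omission or insertion.

Our fixed-order attack relies on omission, and the most useful next step is the corresponding theory under forced inclusion. We also leave open the case $K=2$, the exact exponent for $K<2$, and the effects of gas costs and of limits too tight for~\eqref{eq:liq}.

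\appendix
\section{Chains of Braess Networks}\label{app:tools}
Let $M=2^J$, $N=M^2$ and $n=N^{10}$. The network has $N$ stages. Stage $e$ has a \emph{bridge} pool between tokens $B_e$ and $B'_e$. Four \emph{connector} pools join each of these tokens to $A_{e-1}$ and to $A_e$. A vector $\theta\in\{-1,0,1\}^N$ specifies a route from $A_0$ to $A_N$. It crosses bridge $e$ in direction $\theta_e$, and passes only through $B_e$ if $\theta_e=0$.

Let $s>0$ be small. All pools are constant product with fee $\phi=\lambda s^2$, where $\lambda$ is chosen below. Bridges have depth $1$ and connectors have depth $1/s$. A trade of \emph{type} $(\theta,b)$, where $b\in\{1,2,4,\dots,M\}$, has route $\theta$, size $s^2/b$ and limit $sb$. We write $v=\theta/b$.

We always choose $s$ last, and constants in expressions such as $O(s)$ may depend on $n$, $\lambda$ and $K$. Assumption~\ref{ass} holds for small $s$. Put $f=\phi/K$, $\psi_r(x)=x\,\mathbf 1[0\le x\le r]$, and $\|S\|=\|S\|_1/N$ for $S\in\R^N$.

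Describe a pool by its log price $u$, so that its reserves are $(2De^{u/2},2De^{-u/2})$. Their value $V(u)=4D\cosh(u/2)$ is least at the initial state $u=0$. Before fees, a swap from $u$ to $u'$ in direction $\pm$ has average rate $e^{\mp(u+u')/2}$. By conservation of tokens,
\begin{equation}\label{eq:cons}
\text{profit}=(\text{users' losses})-(\text{all fees})-(\text{increase in the value of the pools}).
\end{equation}

\begin{lemma}\label{lem:linear}
Fix $n$ types, indexed in the order $\pi$.
\begin{enumerate}
\item[(i)] At fee $f$, in any block with nonnegative profit, $u$ has total variation $O(s)$ on bridges and $O(s^2)$ on connectors.
\item[(ii)] With the supremum taken over $S_1,\dots,S_n\in\R^N$, and $S_0=0$,
\[
\limsup_{s\to0}s^{-3}\MEV_\pi(f)\le\sup\Big[\sum_i\psi_2(\ip{S_i}{v_i})-\frac\lambda{2K}\sum_i\|S_i-S_{i-1}\|_1\Big].
\]
\item[(iii)] Let a closed polygonal path through $0$ in $\R^N$ have $\ell_1$ length $\Lambda$. Suppose that $r$ of the trades satisfy $\ip S{v_i}\ge1/3$ at some point $S$ of the path. Then $\liminf_{s\to0}s^{-3}\MEV(\phi)\ge r/3-\lambda\Lambda$.
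\end{enumerate}
\end{lemma}
\begin{proof}
(i) A move that increases $|u|$ pays a fee of at least $fD|du|$. Such moves make up at least half of the total variation $\mathrm{TV}_e$. So pool $e$ collects at least $fD_e\mathrm{TV}_e/2$. Users lose at most $ns^3$ in total, and~\eqref{eq:cons} gives the claim.

(ii) It suffices to consider blocks with nonnegative profit. If trade $i$ is included and moves bridge $e$ from $u$ to $u'$, set $S_{i,e}=(u+u')/(2s)$. Otherwise set $S_{i,e}=S_{i-1,e}$. The log price takes the values $sS_{i,e}$ in order, so $s\sum_i|S_{i,e}-S_{i-1,e}|\le\mathrm{TV}_e$. By (i), an included trade returns $\Delta_i\exp(-s\ip{S_i}{\theta_i}+O(s^2))$. Validity forces $\ip{S_i}{v_i}\le1+O(s)$. The trade therefore loses at most $s^3\psi_2(\ip{S_i}{v_i})+O(s^4)$. Now apply~\eqref{eq:cons} with the fee bound from (i).

(iii) Move the log prices of the bridges along $s$ times the path. By continuity, each of the $r$ trades has a point where $\ip S{v_i}=1/3$. Execute it there and immediately undo its hops. It is valid and loses $s^3/3+O(s^4)$. Total fees are $\lambda\Lambda s^3+O(s^4)$, and all pools end where they began.
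\end{proof}

\paragraph{Random order flow.}
Given a distribution on types, put $\Gamma(S)=\E\psi_3(\ip Sv)$. Call an ordered list of $n$ types \emph{regular} if, for every interval $I$ of indices and every slab $H=\{v:\alpha\le\ip Sv\le\beta\}$,
\[
\big|\,\#\{i\in I:v_i\in H\}-|I|\Prob(v\in H)\,\big|\le N^7.
\]
Since $\psi_3(x)=\int_0^3\mathbf 1[t\le x\le3]\,dt$, a regular list satisfies
\begin{equation}\label{eq:reg}
\sum_{i\in I}\psi_3(\ip S{v_i})\le|I|\,\Gamma(S)+3N^7\qquad\text{for all $I$ and $S$}.
\end{equation}

There are at most $N3^N$ possible vectors $v$, and halfspaces have VC dimension $N+1$. By Sauer's lemma, slabs cut out $e^{O(N^2)}$ different sets. For $n$ independent types, Hoeffding's inequality bounds each failure probability by $2e^{-2N^4}$. So for large $J$ the list is regular with probability at least $1-e^{-N}$.

Permuting the list does not change its law. By Markov's inequality, with probability at least $1/2$, all but a fraction $2e^{-N}$ of its orders are regular. We always choose such a list. We may also require any property whose probability tends to $1$.

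\begin{lemma}\label{lem:mix}
Let $\lambda=n/(200N)$ and $1\le K\le N$. For large $J$ and a list chosen as above,
\[
\limsup_{s\to0}s^{-3}\,\E_\pi\MEV_\pi(f)\le n\left(\sup_S\Big[\Gamma(S)-\frac{\|S\|}{800K}\Big]+\frac3M\right).
\]
\end{lemma}
\begin{proof}
Take a regular order and a sequence $(S_i)$ of length $\Lambda=\sum_i\|S_i-S_{i-1}\|_1$. Greedily cut the indices into at most $1+M\Lambda$ intervals $I$, on each of which $S_i$ stays within $\ell_1$ distance $1/M$ of its first value $S_I$. On $I$ we have $\psi_2(\ip{S_i}{v_i})\le\psi_3(\ip{S_I}{v_i})+1/M$. By~\eqref{eq:reg}, the objective in Lemma~\ref{lem:linear}(ii) is at most
\[
n\max_I\Gamma(S_I)+\frac nM+3N^7(1+M\Lambda)-\frac{\lambda\Lambda}{2K}.
\]
Half of the last term absorbs $3N^7M\Lambda$, because $\lambda/(4K)\ge N^8/800$. The other half is at least $n\|S_I\|/(800K)$ for every $I$, because $\|S_I\|_1\le\Lambda$. Irregular orders contribute at most $2ne^{-N}$ to the expectation, and the supremum is nonnegative.
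\end{proof}

\paragraph{The Hilbert distribution.}
Divide the bridges into $M$ groups of size $M$, and fix $b\in\{2,4,\dots,M\}$. Draw $t$ uniformly from $\{1,\dots,M\}$. Independently for each bridge $e$ in each group $g\ne t$, set
\[
\theta_e=\operatorname{sign}(t-g)\quad\text{with probability}\quad\frac b{MJ|t-g|}.
\]
All other entries are $0$. Call this distribution $\mathcal H_b$.

Let $H_j$ be the $j$th harmonic number, so that $J\ln2\le H_{M-1}\le J$. Averaged over $t$, each bridge is used with probability at most $2b/N$. Given $t$, the number $\|\theta\|_1$ of bridges used is a sum of independent indicators with mean in $[b\ln2,\,2b]$.

We use the weak type $(1,1)$ inequality for the discrete Hilbert transform (see~\cite{HMW}). There is an absolute constant $C_0$ such that, for every summable sequence $(\alpha_g)$ and every $x>0$,
\begin{equation}\label{eq:weak}
\#\Big\{t\in\mathbf Z:\Big|\sum_{g\ne t}\frac{\alpha_g}{t-g}\Big|>x\Big\}\le\frac{C_0}x\sum_g|\alpha_g|.
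\end{equation}

\begin{lemma}\label{lem:hilbert}
Let $0<\sigma\le1$. Put $\omega_b(x)=x^2/(\sigma b)$ if $|x|\le\sigma b$, and $\omega_b(x)=\min(|x|,b)$ otherwise. Under $\mathcal H_b$, for every $S$,
\[
\E\min(|\ip Sv|,1)\le2\sigma+\frac{C_0\ln(1/\sigma)}J\|S\|+\frac2N\sum_e\omega_b(S_e).
\]
\end{lemma}
\begin{proof}
Call $e$ \emph{small} if $|S_e|\le\sigma b$. The function $\min(|\cdot|,1)$ is subadditive, so we can treat the parts of $\ip Sv$ separately. A bridge that is not small contributes at most $(2b/N)\min(|S_e|/b,1)=2\omega_b(S_e)/N$.

Write the sum over small bridges as $\zeta(t)+\xi$, where $\zeta(t)$ is its mean given $t$. Conditional independence gives
\[
\E|\xi|\le\sigma+\frac{\E\xi^2}\sigma\le\sigma+\frac2N\sum_{e\text{ small}}\omega_b(S_e).
\]
Next, $\zeta(t)=J^{-1}\sum_{g\ne t}\alpha_g/(t-g)$, where $M\alpha_g$ is the sum of the small $S_e$ in group $g$. Since $\sum_g|\alpha_g|\le M\|S\|$, inequality~\eqref{eq:weak} gives $\Prob(|\zeta|>x)\le C_0\|S\|/(Jx)$. Integrating over $x\in[\sigma,1]$ yields $\E\min(|\zeta|,1)\le\sigma+C_0\|S\|\ln(1/\sigma)/J$.
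\end{proof}

\section{Proof of Theorem~\ref{thm:lower}(b)--(d)}
Take $\lambda=n/(200N)$. In each case we give a distribution on types and a path with $\Lambda\le4N$ for which $r\ge n/9$ with probability tending to $1$. Lemma~\ref{lem:linear}(iii) then gives
\[
\liminf_{s\to0}s^{-3}\MEV(\phi)\ge n/27-n/50>n/60.
\]
It remains to bound the supremum in Lemma~\ref{lem:mix} and take $s$ small.

\paragraph{Part (b).}
Let $b=1$. Draw $q$ uniformly from $\{2^{-1},\dots,2^{-J}\}$. Let the $\theta_e$ be independent, equal to each of $\pm1$ with probability $q/2$ and to $0$ otherwise. The path goes from $0$ to each signed coordinate vector and back. It serves every trade with $\theta\ne0$, and $\Prob(\theta=0)\le e^{-M}$.

Fix $S$, and put $P=\sum_e\min(S_e^2,1)$ and $Z=\ip S\theta$. Condition on $q$. Separating the entries with $|S_e|>1$ from the others gives $\E\min(Z^2,1)\le qP$. Hence $\E\psi_3(Z)\le3\sqrt{qP}$.

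Esseen's inequality~\cite{Ess} states that, for independent $\xi_e$ with independent copies $\xi'_e$,
\[
\sup_x\Prob\Big(x\le\sum_e\xi_e\le x+1\Big)\le C\Big(\sum_e\E\min\big((\xi_e-\xi_e')^2,1\big)\Big)^{-1/2},
\]
where $C$ is absolute. For $\xi_e=S_e\theta_e$, the sum on the right is at least $2q(1-q)P\ge qP$. So we also have $\E\psi_3(Z)\le9C/\sqrt{qP}$. The smaller of the two bounds has a bounded sum over dyadic $q$. Thus $\Gamma(S)=O(1/J)$ for all $S$, and $\CoF_K=\Omega(J)$.

\paragraph{Part (c).}
Draw $b$ uniformly from $\{2,4,\dots,M\}$, and then $\theta$ from $\mathcal H_b$. The path first lowers all coordinates to $-1$. It then raises groups $1,\dots,M$ to $+1$ in turn, and returns to $0$. Its length is $4N$. While group $t$ is being raised, a trade with parameter $t$ has $\ip S\theta=\|\theta\|_1$. By the Paley--Zygmund inequality, $\|\theta\|_1\ge b/3$ with probability at least $1/8$. So $r\ge n/9$ with probability tending to $1$.

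Summing separately over the dyadic $b$ with $b\le|x|$, with $|x|<b<|x|/\sigma$, and with $b\ge|x|/\sigma$ gives
\[
\sum_b\omega_b(x)\le\big(5+\log_2(1/\sigma)\big)|x|.
\]
Since $\psi_3(x)\le3\min(|x|,1)$, Lemma~\ref{lem:hilbert} gives, for an absolute constant $C_1\ge1$,
\[
\Gamma(S)\le6\sigma+C_1\|S\|\,\frac{1+\ln(1/\sigma)}J.
\]
Take $\sigma=\exp(1-J/(800C_1K))$. If $\sigma\le1$, the supremum in Lemma~\ref{lem:mix} is at most $6\sigma$. If $\sigma>1$, the same holds because $\Gamma\le3$. Therefore $\CoF_K=\Omega(e^{J/(800C_1K)})$.

\paragraph{Part (d).}
Keep one bridge and no connectors; Lemmas~\ref{lem:linear} and~\ref{lem:mix} apply unchanged. All trades cross the bridge in the same direction, and $b$ is uniform on $\{2,4,\dots,M\}$. The path from $0$ to $M$ and back serves all of them. On the other hand, $\Gamma(S)=J^{-1}\sum_b\psi_3(S_1/b)\le6/J$, where $S_1$ is the coordinate of the bridge. So $\CoF_K=\Omega(J)$. \qed

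\section{Proof of Theorem~\ref{thm:lower}(a)}\label{app:two}
Use $\mathcal H_M$, so that every trade has size $\Delta=s^2/M$ and limit $sM$. By a Chernoff bound, we may assume that $\|\theta_i\|_1\le3M$ for all $i$. Put
\[
q=\frac{H_M}{MJ}\ge\frac1{2M},\qquad\eps=\frac{2-K}4,\qquad\phi=\frac{nq\Delta}{1+\eps}.
\]
This fixes $\lambda$. Note that $(1+\eps)K\le2-2\eps$ and $N^7=o(nq)$, where $o(\cdot)$ refers to $J\to\infty$.

A bridge in group $g$ is crossed positively with probability $H_{M-g}/(MJ)$, and negatively with probability $H_{g-1}/(MJ)$. By regularity, each arc of each bridge lies on at most $(1+o(1))nq$ routes. If $g>M/2$, the negative arc lies on at least $(1-o(1))nq$ routes. These counts do not depend on the order.

\paragraph{With reordering.}
Sort the trades by $t$. Each bridge then sees all its negative crossings before any positive one. For $g>M/2$, they push it to level at least $(1+\eps/2)\phi$. At that moment the attacker lowers it to level $\phi$, earning at least $\eps^2\phi^2/8$ by~\eqref{eq:cross}. All levels stay $O(s^2)$, so every trade is valid. Hence
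\begin{equation}\label{eq:sorted}
\MEV(\phi)\ge N\eps^2\phi^2/16.
\end{equation}

\paragraph{Without reordering.}
Consider a block with nonnegative profit at fee $f$. By Lemma~\ref{lem:linear}(i), all levels are $O(s)$, so every hop of a user tenders $(1+O(s))\Delta$.

\emph{Step 1: each bridge yields at most $4\phi^2$.} For each of its arcs,
\[
U_a\le(1+o(1))(1+\eps)Kf\le(2-\eps)f,
\]
and $m_a=O(s)\le\eps$. Lemma~\ref{lem:cost} at fee $f$ gives $m_aU_a-C_a(m_a)\le2f^2$. Now use the second claim of Proposition~\ref{prop:upper}.

\emph{Step 2: a profitable pool needs unbalanced user flow.} Write its log price as $u=\alpha+\beta$, where $\alpha$ accumulates the attacker's moves and $\beta$ the users' moves. The attacker's profit in the pool is $-\int V'(u)\,d\alpha$ minus its fees. Since $V''=(1+O(s))D$ on the relevant range, this is at most
\[
V(0)-V(\alpha_{\mathrm{final}})+D\Big((1+O(s))\sup|\beta|-(1-O(s))f\Big)\int|d\alpha|.
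\]
The profit is therefore nonpositive unless $\sup|\beta|>f/2$. This rules out connectors, where $\beta=O(s^3)$. On a bridge, each hop changes $\beta$ by $\pm(1+O(s))\Delta$, and $f/(2\Delta)>nq/4$. So if bridge $e$ is profitable, the included trades in some prefix of the order satisfy $|\sum_i\theta_{i,e}|\ge nq/4$.

\emph{Step 3: in a regular order, few bridges are unbalanced.} Cut the order into $32$ equal intervals. Each contains at most $2(nq/32+N^7)\le nq/8$ trades through a given bridge. So for each profitable bridge, one of the $32$ prefixes made of whole intervals has $|\sum_i\theta_{i,e}|\ge nq/8$, where the sum is over its included trades.

Fix one of these prefixes. Let $S_e$ be the sign of the sum when this inequality holds, and $0$ otherwise. Since $|\ip S{v_i}|\le3$ for all $i$, inequality~\eqref{eq:reg} gives
\[
N\|S\|\,\frac{nq}8\le M\sum_{i=1}^n\psi_3(\ip S{v_i})\le M\big(n\Gamma(S)+3N^7\big).
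\]
As $Mq\ge1/2$, it follows that $\|S\|/16\le\Gamma(S)+3N^{-3}$.

Apply Lemma~\ref{lem:hilbert} with $b=M$ and $\sigma=M^{-\delta}$, where $\delta=\min(1/2,\,1/(96C_0))$. Since $|S_e|\le1$, we have $\omega_M(S_e)\le1/(\sigma M)\le\sigma$. Hence
\[
\Gamma(S)\le12\sigma+\|S\|/32.
\]
Combining the last two bounds gives $\|S\|=O(M^{-\delta})$. Summing over the $32$ prefixes, only $O(NM^{-\delta})$ bridges are profitable.

Steps 1 and 2 also apply to irregular orders, which have probability at most $2e^{-N}$. So $\E_\pi\MEV_\pi(f)=O(N\phi^2M^{-\delta})$, with an absolute implied constant. Together with~\eqref{eq:sorted}, this gives
\[
\CoF_K=\Omega(\eps^2M^\delta)=\Omega\big((2-K)^2\,n^{\delta/20}\big).\qquad\qed
\]

\end{document}
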